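\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{A short proof of efficiency for longitudinal difference-in-differences estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under parallel trends, the mean outcome under a sustained treatment plan is a signed sum of g-formulas. Illenberger, D\'iaz and Renson (2024) gave its efficient influence function and an asymptotic expansion of the one-step estimator. We give a short proof of the influence function formula, valid for arbitrary covariate distributions and without a uniform lower bound on the propensity scores. We evaluate the augmented estimating function at the propensity scores of one law and the outcome regressions of another. It is then unbiased under both laws, so the difference quotient of the parameter is a single expectation whose limit can be read off. No nuisance function is differentiated and no remainder arises. The same algebra gives the asymptotic expansion, with a necessary correction: its remainder must involve single-period propensity scores in place of cumulative ones. We give a counterexample to the printed expansion, prove the corrected one, and state conditions under which the printed one holds.
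\end{abstract}

\section{Introduction}

Difference-in-differences (DID) methods allow for some unmeasured confounding by comparing changes in outcomes across treatment groups. With a time-varying treatment, a parallel trends assumption that conditions on covariate history identifies the mean outcome under a fixed treatment plan (Renson et al., 2023). The identifying functional is a signed sum of g-formulas (Robins, 1986). Illenberger, D\'iaz and Renson (2024), hereafter IDR, state two theorems about it. Their Theorem 1 gives its efficient influence function (EIF), and their Theorem 2 expands the associated one-step estimator.

The EIF of a g-formula is well known (Bang and Robins, 2005; van der Laan and Gruber, 2012), and the short derivations known to us take one of two routes. The first differentiates the nested regressions one period at a time. IDR do this using point-mass derivative rules of the kind reviewed by Kennedy (2022), and Balkus, Testa and Hejazi (2026) give a general recursive version. For continuous covariates such calculations need further justification. The second route verifies a candidate by establishing a von Mises expansion and showing that its remainder is negligible along submodels (D\'iaz et al., 2023; Kennedy, 2022). This requires control of how both the propensity scores and the nested regressions move with the law. There is also a general theorem that passes from Neyman orthogonality to pathwise differentiability (Chen, Kennedy and Balakrishnan, 2026), but its hypotheses include differentiability of the parameter and the nuisance functions along a dense family of submodels.

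This paper removes the need to follow the regressions along a submodel. Let $\phi$ be a g-formula, and let $\widetilde\phi(g,Q)$ be its augmented estimating function, with propensity scores $g$ and regressions $Q$. Take $Q$ from a law $P$, and take $g^u$ from the perturbed law $dP_u=(1+us)\,dP$. Each law makes one of the two arguments correct, so double robustness gives the exact identity
\begin{equation}\label{eq:key}
\phi(P_u)-\phi(P)=(P_u-P)\,\widetilde\phi(g^u,Q)=u\,P\big[s\,\widetilde\phi(g^u,Q)\big].
\end{equation}
Since $g^u/g\to1$ uniformly, dividing by $u$ gives the EIF.

The ingredients are established ones. The two forms of the estimating function used below are classical (see Bang and Robins, 2005). Its bias formula, which we prove directly as Lemma \ref{lem:bias}, appears in Luedtke et al.\ (2017) and Rotnitzky, Robins and Babino (2017), and in another arrangement in Chernozhukov et al.\ (2022). The link between doubly robust estimating functions and influence functions goes back at least to Robins and Rotnitzky (2001). Pairing one law with the value functions of another is also the idea behind the performance difference lemma (Kakade and Langford, 2002). Our contribution is the use of \eqref{eq:key} in place of both the derivative calculation and the remainder analysis.

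We prove IDR's Theorem 1 in full. Their Theorem 2 is false as printed, already with two periods, because its remainder uses cumulative propensity scores where the bias formula has single-period ones. We prove the corrected statement, which retains their conclusion of asymptotic efficiency when all nuisance errors are $o_p(n^{-1/4})$. Section 2 contains the setting and results, Section 3 gives counterexamples showing that the changes to Theorem 2 are needed, and Section 4 discusses the scope of the argument. The only outside result used in proving the two theorems is the standard equicontinuity lemma for Donsker classes.

\section{Methods}

\subsection{Data}

We observe $n$ independent copies of $O=(X_0,A_0,Y_0,\ldots,X_\tau,A_\tau,Y_\tau)\sim P$, consisting of covariates, discrete treatments and outcomes. Overbars denote histories. Fix a time $t\le\tau$ and a treatment plan $\overline a^*$ with $A_0=a_0^*$ almost surely. Put $I_m=I(\overline A_m=\overline a_m^*)$, so that $1=I_0\ge I_1\ge\cdots\ge I_t$. The adjustment variables $\overline W_m\subseteq(\overline X_m,\overline Y_{m-2})$ are nested: $\overline W_{m-1}\subseteq\overline W_m$.

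We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, and $\norm{f}^2=Pf^2$. Fitted functions are held fixed in these integrals. The indices $(j,k)$ always satisfy $1\le k\le t$ and $j\in\{k-1,k\}$.

\subsection{Target causal effects}

Define the single-period propensity scores, the cumulative propensity scores and the weights by
\[
\pi_m(\overline W_m)=P(I_m=1\mid\overline W_m,I_{m-1}=1),\qquad g_m=\pi_1\cdots\pi_m,\qquad H_m=I_m/g_m,
\]
with $g_0=H_0=1$. Starting from $Q^{j,k,k+1}=Y_j$, define
\[
Q^{j,k,m}(\overline W_m)=\E[Q^{j,k,m+1}\mid\overline W_m,I_m=1],\qquad m=k,\ldots,1.
\]
The target is
\begin{equation}\label{eq:psi}
\psi_t=PY_0+\sum_{k=1}^t(\phi_{k,k}-\phi_{k-1,k}),\qquad \phi_{j,k}=PQ^{j,k,1}.
\end{equation}
Under the causal assumptions of Renson et al.\ (2023), $\psi_t$ equals the intervention-specific mean $\E[Y_t(\overline a^*)]$. Both theorems concern the observed-data functional \eqref{eq:psi}, so we do not use this interpretation. We work in the nonparametric model of all laws satisfying the following two assumptions.

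\begin{assumption}[Positivity]\label{asn:pos}
For each $m$, $\pi_m>0$ almost surely on $\{I_{m-1}=1\}$.
\end{assumption}

\begin{assumption}[Integrability]\label{asn:int}
$P|Y_0|<\infty$, and $P[H_k|Y_j|]<\infty$ for each $(j,k)$.
\end{assumption}

Assumption \ref{asn:int} says only that the integrals defining the target converge absolutely. We fix versions of all conditional expectations, with $0<\pi_m\le1$ everywhere. When $(j,k)$ is fixed, we write $Q_m$ for $Q^{j,k,m}$ and $\phi$ for $\phi_{j,k}$. By the definitions of $\pi_m$ and $Q_m$,
\begin{equation}\label{eq:rules}
P[I_mh]=P[I_{m-1}\pi_mh],\qquad P[I_mhQ_{m+1}]=P[I_mhQ_m]
\end{equation}
for functions $h$ of $\overline W_m$, whenever the left sides exist. The first rule and Jensen's inequality give
\begin{equation}\label{eq:int}
P[H_{m-1}|Q_m|]=P[H_m|Q_m|]\le P[H_m|Q_{m+1}|]\le\cdots\le P[H_k|Y_j|]<\infty.
\end{equation}

\subsection{Estimators}

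Consider working functions $g'_m>0$ and $Q'_m$ of $\overline W_m$, with $g'_0=1$ and $Q'_{k+1}=Y_j$. Put $\pi'_m=g'_m/g'_{m-1}$ and $H'_m=I_m/g'_m$. The augmented estimating function can be grouped by weights or by regressions:
\begin{equation}\label{eq:forms}
\widetilde\phi_{j,k}(g',Q')=Q'_1+\sum_{m=1}^kH'_m(Q'_{m+1}-Q'_m)=H'_kY_j+\sum_{m=1}^k(H'_{m-1}-H'_m)Q'_m.
\end{equation}

We use the usual submodels for a nonparametric model, $dP_u=(1+us)\,dP$ with $s$ bounded and $Ps=0$ (van der Vaart, 1998, Section 25.3). Their scores $s$ are dense among the mean-zero functions in $L_2(P)$. The EIF of a parameter $\theta$ is therefore the mean-zero function $D\in L_2(P)$, if there is one, such that
\begin{equation}\label{eq:grad}
\frac{d}{du}\theta(P_u)\Big|_{u=0}=P[sD]\qquad\text{for all such }s.
\end{equation}
Appendix B treats other submodels.

\begin{theorem}\label{thm:if}
Under Assumptions \ref{asn:pos} and \ref{asn:int}, put
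\begin{align*}
IF(\phi_{j,k})&=\sum_{m=1}^k\frac{I_m}{g_m}\big(Q^{j,k,m+1}-Q^{j,k,m}\big)+Q^{j,k,1}-\phi_{j,k},\\
IF(\psi_t)&=Y_0-PY_0+\sum_{k=1}^t\big\{IF(\phi_{k,k})-IF(\phi_{k-1,k})\big\}.
\end{align*}
If $IF(\psi_t)$ is square-integrable, it is the EIF of $\psi_t$. Otherwise $\psi_t$ has no EIF. The same holds for each $\phi_{j,k}$.
\end{theorem}

Given estimates $\widehat\Theta=(\widehat g,\widehat Q)$ of $\Theta=(g,Q)$, the one-step estimator of IDR is
\[
\widehat\psi_t=P_n\Big[Y_0+\sum_{k=1}^t\big\{\widetilde\phi_{k,k}(\widehat\Theta)-\widetilde\phi_{k-1,k}(\widehat\Theta)\big\}\Big].
\]
Theorem \ref{thm:if} and the behavior of $\widehat\psi_t$ both follow from the bias formula for \eqref{eq:forms}.

\begin{lemma}\label{lem:bias}
Suppose that $H'_kY_j$ is integrable, as are the products of $H'_{m-1}$ and $H'_m$ with $Q_m$ and $Q'_m$ for $1\le m\le k$. Then
\[
P\widetilde\phi(g',Q')-\phi=\sum_{m=1}^kP\Big[\frac{I_{m-1}}{g'_m}(\pi'_m-\pi_m)(Q'_m-Q_m)\Big].
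\]
In particular, $P\widetilde\phi(g',Q')=\phi$ if either $g'=g$ or $Q'=Q$.
\end{lemma}

\begin{proof}
The first form in \eqref{eq:forms} and the second rule in \eqref{eq:rules} give $P\widetilde\phi(g',Q)=PQ_1=\phi$. The second form gives
\[
\widetilde\phi(g',Q')-\widetilde\phi(g',Q)=\sum_{m=1}^k\frac{I_{m-1}\pi'_m-I_m}{g'_m}(Q'_m-Q_m).
\]
Take expectations, using the first rule to replace $I_m$ by $I_{m-1}\pi_m$.
\end{proof}

Applying the lemma to the single function $\widetilde\phi(g^u,Q)$, once under $P$ and once under $P_u$, gives \eqref{eq:key}. Theorem \ref{thm:if} follows on dividing by $u$ and letting $u\to0$. The complete proof is in Appendix A.

\subsection{Asymptotic Results}

Put $\widehat\pi_m=\widehat g_m/\widehat g_{m-1}$, with $\widehat g_0=1$. This places no restriction on how the $\widehat g_m$ are fitted. Denote the estimation errors, taken to be finite, by
\[
d_m=\norm{\widehat g_m-g_m},\qquad
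e_m=\sum_{k=m}^t\Big(\big\lVert\widehat Q^{k,k,m}-Q^{k,k,m}\big\rVert+\big\lVert\widehat Q^{k-1,k,m}-Q^{k-1,k,m}\big\rVert\Big).
\]
The remainder printed by IDR is $R_{2,n}=\sum_{m=1}^td_me_m$. Let $\widehat{IF}(\phi_{j,k})$ be $\widetilde\phi_{j,k}(\widehat\Theta)$ minus a centering constant, which may be estimated.

\begin{theorem}\label{thm:asymp}
Under Assumptions \ref{asn:pos} and \ref{asn:int}, suppose that
\begin{itemize}
\item[(C1)] for each $(j,k)$, $\widetilde\phi_{j,k}(\widehat\Theta)$ lies in a fixed $P$-Donsker class and $\lVert\widehat{IF}(\phi_{j,k})-IF(\phi_{j,k})\rVert\xrightarrow{p}0$;
\item[(C2)] for some $\epsilon>0$, all $g_m$ and $\widehat g_m$ exceed $\epsilon$ almost surely.
\end{itemize}
Then
\[
\widehat\psi_t-\psi_t=(P_n-P)IF(\psi_t)+o_p(n^{-1/2})+B_n,
\]
where
\begin{equation}\label{eq:rem}
|B_n|\le\frac1\epsilon\sum_{m=1}^t\norm{\widehat\pi_m-\pi_m}e_m\le\frac1{\epsilon^2}\Big(R_{2,n}+\sum_{m=2}^td_{m-1}e_m\Big).
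\end{equation}
In particular, $B_n=O_p(R_{2,n})$ if, for each $2\le m\le t$, either $d_{m-1}=O_p(d_m)$ or $e_m=O_p(e_{m-1})$.
\end{theorem}

\begin{proof}
Fix $(j,k)$, and put $\widehat f=\widetilde\phi(\widehat\Theta)$ and $f=\widetilde\phi(\Theta)$. Then
\[
P_n\widehat f-\phi=(P_n-P)IF(\phi)+(P_n-P)(\widehat f-f)+(P\widehat f-\phi).
\]
Lemma 19.24 of van der Vaart (1998) states that if random functions $f_n$ lie in a fixed $P$-Donsker class and $\norm{f_n-f_0}\xrightarrow{p}0$ for some $f_0\in L_2(P)$, then $(P_n-P)(f_n-f_0)=o_p(n^{-1/2})$. Centering leaves the empirical process unchanged and does not increase $L_2$ distances. By (C1), that lemma therefore applies to $\widehat f-P\widehat f$ and $f-Pf$, and the middle term is $o_p(n^{-1/2})$. By Lemma \ref{lem:bias}, (C2) and the Cauchy--Schwarz inequality,
\[
|P\widehat f-\phi|\le\epsilon^{-1}\sum_{m=1}^k\norm{\widehat\pi_m-\pi_m}\,\big\lVert\widehat Q_m-Q_m\big\rVert.
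\]
Summing as in \eqref{eq:psi} gives the expansion and the first bound. The second bound follows from
\[
\widehat g_{m-1}(\widehat\pi_m-\pi_m)=(\widehat g_m-g_m)-\pi_m(\widehat g_{m-1}-g_{m-1}).
\]
Finally, either of the two rate conditions gives $d_{m-1}e_m=O_p(R_{2,n})$.
\end{proof}

If all $d_m$ and $e_m$ are $o_p(n^{-1/4})$, then $B_n=o_p(n^{-1/2})$. Hence $\sqrt n(\widehat\psi_t-\psi_t)$ converges in distribution to $N(0,\norm{IF(\psi_t)}^2)$, and by Theorem \ref{thm:if} the estimator is efficient. Lemma \ref{lem:bias} also shows that the bias vanishes when the propensity scores are correct up to some period and the regressions are correct after it. These are the $t+1$ patterns of robustness described by IDR.

IDR word their Donsker condition in terms of $\widehat\Theta$, and their proof applies it to the fitted influence functions. Condition (C1) states it in the form in which it is used. If outcomes and fits are uniformly bounded, it is enough under (C2) that each component of $\widehat\Theta$ lie in a Donsker class. This is because sums and products of uniformly bounded Donsker classes are Donsker, as are reciprocals of such classes when bounded away from zero (van der Vaart, 1998, Example 19.20). For unbounded outcomes a componentwise condition is not enough, as Section 3 shows.

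\subsection{Sample-Split Estimator}

The usual cross-fitting argument removes the Donsker condition (Chernozhukov et al., 2018). Divide the sample into a fixed number of folds, and evaluate each fold using nuisance functions fitted on the others. Given those fits, a fold's contribution to the middle term in the proof above has mean zero and variance at most $n^{-1}\lVert\widehat{IF}(\phi)-IF(\phi)\rVert^2$. By Chebyshev's inequality and the convergence in (C1), it is $o_p(n^{-1/2})$. Theorem \ref{thm:asymp} then holds with the bounds \eqref{eq:rem} averaged over folds in proportion to their sizes.

\section{Counterexamples}

In both examples treatment is randomized and has no effect, so the causal assumptions of IDR hold. We take $A_0=1$ and $\overline a^*=(1,\ldots,1)$.

\paragraph{The printed remainder is too small.}
Let $t=2$, with no covariates and $Y_0=Y_1=0$. Let $A_1$ and $A_2$ be Bernoulli$(1/2)$ and let $Y_2$ be uniform on $\{-1,1\}$, all independent. Then $g_1=1/2$, $g_2=1/4$, all regressions vanish, $\psi_2=0$, and $IF(\psi_2)=4A_1A_2Y_2$. With $\delta_n=n^{-1/8}$, take
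\[
\widehat g_1=\frac1{2+\delta_n},\qquad\widehat g_2=\frac14,\qquad\widehat Q^{2,2,2}=\delta_n,
\]
and set every other fitted regression to zero. Both $\widehat\pi_1$ and $\widehat\pi_2=(2+\delta_n)/4$ are valid probabilities. The fits converge to the truth within a bounded finite-dimensional family, so (C1) holds in either wording, and (C2) holds with $\epsilon=1/5$. Since $e_1=d_2=0$, we have $R_{2,n}=0$. However,
\begin{align*}
\widehat\psi_2-\psi_2-(P_n-P)IF(\psi_2)&=\delta_nP_n(2A_1-4A_1A_2)+\delta_n^2P_nA_1\\
&=\tfrac12n^{-1/4}+o_p(n^{-1/2}).
\end{align*}
This is not $o_p(n^{-1/2})+O_p(R_{2,n})$. Both bounds in \eqref{eq:rem} have the correct order $n^{-1/4}$. Products of errors from adjacent periods, like $d_1e_2$ here, also appear in the rate conditions of Chernozhukov et al.\ (2022).

\paragraph{A componentwise Donsker condition is too weak.}
Let $t=1$ and $Y_0=0$. Take independent $W_1$, $A_1$ and $\xi$, where $P(W_1=w)=2^{-w}$ for $w=1,2,\ldots$, $A_1$ is Bernoulli$(1/2)$, and $\xi$ is uniform on $\{-1,1\}$. The outcome $Y_1=\xi\,2^{W_1/2}/W_1$ has finite variance. All regressions vanish and we fit them by zero, so $e_1=0$. Put
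\[
Z_{n,w}=\sqrt n\,P_n[A_1Y_1I(W_1=w)],\qquad T_n=\sum_w|Z_{n,w}|,\qquad
\frac1{\widehat g_1(w)}=2+\frac{\sign Z_{n,w}}{1+T_n}.
\]
Any finitely many of the $Z_{n,w}$ converge jointly to independent $N(0,1/(2w^2))$ variables. The partial sums of the absolute values of these limits have divergent means and bounded variances, so $T_n\xrightarrow{p}\infty$. The fitted influence function therefore converges in $L_2(P)$, and $1/3\le\widehat g_1\le1$.

The class of all $[0,1]$-valued functions of $W_1$ has $L_2(P)$ bracketing entropy $O(\log^2(1/\eta))$ at scale $\eta$, as one sees by discretizing the first $O(\log(1/\eta))$ values. Its bracketing integral is finite, so it is Donsker (van der Vaart, 1998, Theorem 19.5). Thus every nuisance estimate lies in a Donsker class and all the remainder bounds are zero. Nevertheless,
\[
\sqrt n\big\{\widehat\psi_1-\psi_1-(P_n-P)IF(\psi_1)\big\}=\frac{T_n}{1+T_n}\xrightarrow{p}1.
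\]

\section{Discussion}

Influence function calculations become long in longitudinal problems because a perturbation of the law passes through every nested regression. In \eqref{eq:key} the regressions stay fixed. Only the propensity scores move, each is a single conditional probability, and only their continuity is needed. For the same reason, Theorem \ref{thm:if} needs neither bounded outcomes nor propensity scores bounded away from zero.

The argument verifies a given estimating function and does not supply one. It also relies on exact double robustness: for an estimating function that is only Neyman orthogonal, \eqref{eq:key} would in general have a remainder. Finally, as in IDR, efficiency is relative to the nonparametric model. Further restrictions on the observed-data law may lower the efficiency bound.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

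Balkus, S.~V., Testa, C. and Hejazi, N.~S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Bang, H. and Robins, J.~M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Chen, Y., Kennedy, E.~H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

Chernozhukov, V., Newey, W.~K., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, version of July 2026.

D\'iaz, I., Williams, N., Hoffman, K.~L. and Schenck, E.~J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. \emph{Journal of the American Statistical Association} 118, 846--857.

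Illenberger, N., D\'iaz, I. and Renson, A. (2024). Efficient estimation of longitudinal treatment effects using difference-in-differences and machine learning. arXiv:2406.16234, version of June 2024.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{Proceedings of the 19th International Conference on Machine Learning}, 267--274.

Kennedy, E.~H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Luedtke, A.~R., Sofrygin, O., van der Laan, M.~J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Renson, A., Hudgens, M.~G., Keil, A.~P., Zivich, P.~N. and Aiello, A.~E. (2023). Identifying and estimating effects of sustained interventions under parallel trends assumptions. \emph{Biometrics} 79, 2998--3009.

Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

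Robins, J.~M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by P.~J. Bickel and J. Kwon. \emph{Statistica Sinica} 11, 920--936.

Rotnitzky, A., Robins, J.~M. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

van der Laan, M.~J. and Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. \emph{The International Journal of Biostatistics} 8(1).

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix

\section{Proof of Theorem 1}

Fix $(j,k)$ and a bounded score $s$, scaled so that $|s|\le1$. For $|u|<1$, let a superscript $u$ mark quantities computed under $P_u$. By Bayes' rule, on $\{I_{m-1}=1\}$,
\[
\pi_m^u=\frac{\E[(1+us)I_m\mid\overline W_m,I_{m-1}=1]}{\E[1+us\mid\overline W_m,I_{m-1}=1]}\in[\pi_m/c_u,\;c_u\pi_m],\qquad c_u=\frac{1+|u|}{1-|u|}.
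\]
Consequently
\begin{equation}\label{eq:weights}
|H_m^u-H_m|\le(c_u^m-1)H_m.
\end{equation}
Since also $dP_u/dP\le2$, the law $P_u$ satisfies Assumptions \ref{asn:pos} and \ref{asn:int}. These bounds and \eqref{eq:int}, applied under each law, give the integrability required by Lemma \ref{lem:bias}.

The pair $(g^u,Q)$ has the correct regressions under $P$ and the correct propensity scores under $P_u$. By Lemma \ref{lem:bias}, $\widetilde\phi(g^u,Q)$ has mean $\phi(P)$ under $P$ and mean $\phi(P_u)$ under $P_u$. Hence
\[
\frac{\phi(P_u)-\phi(P)}{u}=P\big[s\,\widetilde\phi(g^u,Q)\big]\longrightarrow P\big[s\,\widetilde\phi(g,Q)\big]=P[s\,IF(\phi)]\qquad(u\to0).
\]
The limit follows from \eqref{eq:weights}, because $c_u\to1$ and each $H_m(Q_{m+1}-Q_m)$ is integrable. Lemma \ref{lem:bias} also gives $P\,IF(\phi)=0$.

Since $(P_uY_0-PY_0)/u=P[s(Y_0-PY_0)]$, summing as in \eqref{eq:psi} shows that $IF(\psi_t)$ has mean zero and satisfies \eqref{eq:grad} for $\psi_t$. Two integrable mean-zero solutions of \eqref{eq:grad} agree almost surely, since their difference integrates to zero against every bounded function. So the displayed function is the EIF when it is square-integrable, and otherwise there is none. \qed

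\section{Other submodels}

This appendix is not needed for either theorem. It shows that the same argument covers every path that is differentiable in quadratic mean, with possibly unbounded score $s$, provided that along the path the outcomes are uniformly bounded and $\pi_m^u\ge\epsilon>0$. Some restriction is needed, since for unbounded outcomes even $PY_0$ is not differentiable along all such paths.

Choose versions of $Q_m$ and $\pi^u_m$ that obey these bounds everywhere. Lemma \ref{lem:bias} again gives $\phi(P_u)-\phi(P)=(P_u-P)\widetilde\phi(g^u,Q)$. In terms of densities, the Cauchy--Schwarz inequality gives
\[
\frac{p_u-p}{u}=\frac{\sqrt{p_u}-\sqrt p}{u}\,(\sqrt{p_u}+\sqrt p)\longrightarrow sp\quad\text{in }L_1.
\]
With $h=\sign(\pi_m^u-\pi_m)$, the first rule in \eqref{eq:rules}, used under both laws, gives
\[
P\big[I_{m-1}|\pi_m^u-\pi_m|\big]=(P-P_u)\big[h(I_{m-1}\pi_m^u-I_m)\big]\le\int|p_u-p|\longrightarrow0.
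\]
Thus $\widetilde\phi(g^u,Q)$ is uniformly bounded and converges in $P$-probability to $\widetilde\phi(g,Q)$. The difference quotient again tends to $P[s\,IF(\phi)]$.

\end{document}
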